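# Strategic Content Moderation Is Approximation Resistant: One Third for Free, and Nothing More

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmadi, Blum, Xu and Yao (2025) model content moderation as a trade-off: a platform wants to reduce the distortion caused by users chasing a trend, while restricting at most a fraction $\theta$ of them. They prove that exact optimization of linear moderators is NP-hard and propose a heuristic. We determine how well any efficient method can do.

For users with equal manipulation costs and $\theta\le 2/3$, the optimal approximation ratio is exactly $1/3$. A randomized non-convex moderator attains it without seeing any data. Under subexponential hardness of learning parity with noise, no polynomial-time learner does better, even if it may output non-convex moderators and competes only with linear ones. A learner that outputs convex moderators cannot guarantee even an inverse-polynomial ratio. Both lower bounds hold unconditionally for statistical query learners. We also find the exact ratio for larger budgets. When $\theta\le2/3$ and costs vary by a factor $\kappa$, the optimal ratio is $\Theta(\theta/\log(1+\theta\kappa^2))$.

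## 1 Introduction

A moderation rule changes what people write. Users who would have rewritten their posts to follow a harmful trend may stop at the boundary of what is allowed, and so stay closer to what they meant to say. Ahmadi et al. [1] turn this observation into an optimization problem. The platform maximizes the *distortion mitigation*, which is the amount of rewriting it prevents. The constraint is a budget on the fraction of users whose preferred post is forbidden.

They show that polynomially many samples suffice to identify a near-optimal linear moderator, and that a version of the exact offline problem is NP-hard. They then give a gradient heuristic, which performs well on synthetic data. This leaves a wide gap. NP-hardness of exact optimization does not exclude a ratio of $0.99$. It also does not exclude matching the best linear moderator with one of a different shape. We close this gap.

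### 1.1 Our Results and Contributions

In the first three items all users have the same cost. Units are chosen so that a moderator restricting a fraction $\theta$ of users mitigates at most $\theta$.

**The exact distribution-free trade-off.** We find the largest mitigation $\Phi(\theta)$ that can be achieved on every population with budget $\theta$. It equals $\theta/3$ for $\theta\le2/3$ and levels off at about $0.2267$. Randomly shifted forbidden stripes attain it (Proposition 1). No moderator, of any shape and in any dimension, guarantees more (Theorem 1).

**A tight computational threshold.** We construct populations on which a linear moderator mitigates almost $\theta$, while an efficient learner gets at most $\Phi(\theta)+\varepsilon$ (Theorem 2). For $\theta\le2/3$ the optimal ratio is therefore $1/3$. To match the best linear moderator, an efficient platform must restrict three times as many users.

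**No guarantee for convex moderators.** A learner that outputs a convex moderator, or a Boolean combination of polynomially many convex rules, can be held to mitigation $d^{-C}$ in dimension $d$, for every constant $C$ (Theorem 3). The offline linear problem on $M$ users is hard to approximate within $M^{1-\varepsilon}$ (Corollary 1). Both results allow the algorithm to ignore the budget.

**Unequal costs.** For every cost distribution we determine the best efficient guarantee up to an absolute constant. It is again attained without looking at content (Theorem 4).

The lower bounds for polynomial time rest on Assumption 1, which is stronger than $\mathrm P\ne\mathrm{NP}$. All other results are unconditional.

### 1.2 Related Work

**Strategic learning and moderation.** The model and objective are those of [1], which builds on strategic classification [12, 17]. Filmus et al. [9] give general conditions for statistical learnability under manipulation. Braverman and Garg [7] study randomized classifiers for strategic agents. We know of no earlier approximation threshold for the moderation problem.

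**Delegation.** A user who picks the allowed point nearest to a biased ideal point behaves like the agent in optimal delegation [2, 16]. The envelope argument behind Eq. (3) is standard there. The objective of [1] differs in that it omits users whose original content is filtered, and this is why forbidden stripes can help. Random shifting is a classical device in geometric approximation [14].

**Hardness of approximation and of learning.** A problem is approximation resistant when efficient algorithms cannot beat a random solution that ignores the input, as in Håstad's theorems [13]. Guruswami and Raghavendra [11] prove strong NP-hardness for fitting noisy real linear equations. For learners with unrestricted output there are barriers to NP-hardness [3], and the usual route is to make the learner decrypt [15].

The closest work to our reduction is Daniely's hardness result for agnostically learning halfspaces [8]; see also Tiegel [18]. From [8] we take three ideas: interpolating parity on typical inputs, linearizing with monomials, and suppressing noise by majority vote. Encrypting a codeword with noisy parities appears in [10]. The orthogonality argument for statistical queries is from [4]. Our new ingredients are a sharp geometric inequality for arbitrary moderators, the populations to which we apply it, and the moderators that match it.

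## 2 Problem Setting

**User representation:** Write content as $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, and call $t$ its *height*. After rotating and rescaling costs, the trend is $e=(0,\dots,0,1)$. A user with manipulation cost $c$ has *reach* $r=1/(2c)$ and *ideal post* $z'=x+re$.

A population $\mathcal U$ is a distribution over pairs $(x,r)$. We choose units so that $r\in[1,\kappa]$. Equal costs correspond to *unit reach*, meaning $r=\kappa=1$.

**Content moderator:** A moderator is a nonempty closed benign region $K\subseteq\mathbb R^d$. It is *linear* if $K$ is a halfspace. The analysis in [1] concentrates on convex $K$. We allow every closed $K$, which makes lower bounds stronger.

**User's strategic response:** Posting $z$ gives utility $\mathbb I[z\in K]\langle z,e\rangle-c\|z-x\|^2$. On $K$ this is a constant minus $c\|z-z'\|^2$. A user with $x\in K$ therefore posts a point $z^*\in K$ nearest to $z'$. The platform may choose how ties are broken.

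As in Proposition 1 of [1], we assume that the boundary of the feature space does not bind, and that a benign user does not choose to be filtered. The latter is automatic at nonnegative heights, as in all our hard instances.

**Distortion and freedom of speech:** The mitigation for one user is
$$h(K;x,r)=\mathbb I[x\in K]\,\big(r^2-\|z^*-x\|^2\big).$$
Since $z^*-x=re-(z'-z^*)$, we have
$$h(K;x,r)=\mathbb I[x\in K]\,\big(2r\langle e,z'-z^*\rangle-\|z'-z^*\|^2\big).\tag{1}$$
A user is *restricted* if $z'\notin K$. When $x\in K$ we have $\|z'-z^*\|\le r$, so
$$-3r^2\le h\le r^2\,\mathbb I[x\in K,\ z'\notin K].\tag{2}$$
If $K$ is convex then $h\ge0$, because projection is nonexpansive. Otherwise $h$ can be negative, and this counts against the platform.

The platform maximizes $\mathrm{DM}(K)=\mathbb E[h]$ subject to $R(K)=\Pr[z'\notin K]\le\theta$. A randomized moderator is drawn once and published before users respond. For randomized moderators and for learners, $\mathrm{DM}$ and $R$ also average over the choice of $K$.

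## 3 The Distribution-Free Trade-off between Social Distortion and Freedom of Speech

We first describe the trade-off curve for unit reach. Let $b_*\approx0.8794$ be the positive root of $b^3+3b^2=3$, and let $\theta_*=2/(2+b_*)\approx0.6946$. For $\theta\in(0,1]$, let $b$ be $2(1-\theta)/\theta$ clipped to $[b_*,1]$, and put
$$\mu_\theta=1-b^2,\qquad \lambda_\theta=\frac{b^3}3-\mu_\theta\in\Big[0,\frac13\Big],\qquad \Phi(\theta)=\mu_\theta+\lambda_\theta\theta .$$
The function $\Phi$ is continuous, and explicitly
$$\Phi(\theta)=\begin{cases}\theta/3,&\theta\le 2/3,\\[2pt] 1-\theta-\dfrac{4(1-\theta)^3}{3\theta^2},&2/3\le\theta\le\theta_*,\\[6pt] 1-b_*^2\approx0.2267,&\theta\ge\theta_*.\end{cases}$$

**Definition 1.** The *striped moderator of density* $\theta\in(0,1)$ draws a shift $\varphi$ uniformly from $[0,2/\theta)$. It filters $(y,t)$ exactly when $(t-\varphi)\bmod(2/\theta)\in(0,2)$.

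**Proposition 1.** Under the striped moderator of density $\min\{\theta,\theta_*\}$, every user of unit reach is restricted with probability $\min\{\theta,\theta_*\}$ and has expected mitigation $\Phi(\theta)$.

By Eq. (2), no feasible moderator mitigates more than $\theta$. Stripes therefore achieve the ratio $\Phi(\theta)/\theta$ against all moderators.

Proposition 1 meets the budget in expectation. A single draw also meets it when heights are not too concentrated. Call a population *$\delta$-spread* if every height interval $(s,s+1]$ has mass at most $\delta$.

**Proposition 2.** For every $\theta$ and $\varepsilon>0$ there are $\delta>0$ and a data-independent random moderator with the following property. On every $\delta$-spread population of unit reach, with probability at least $1-\varepsilon$, the drawn $K$ satisfies $R(K)\le\theta$ and $\mathrm{DM}(K)\ge\Phi(\theta)-\varepsilon$.

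Next we identify populations on which stripes cannot be improved.

**Definition 2.** Let $T\ge2$ be a power of two. A population is *$T$-flat* if
$$x=(y,\ N/T+\kappa m),$$
where $N$ is uniform on $\{0,\dots,T^2-1\}$, $m\in\{0,1\}$ is a *mark*, and the three variables $y$, $N$ and $(r,m)$ are independent.

The marks will be used in Section 4. To cover unequal costs as well, define
$$W=\max_{s>0}s^2\Pr[r\ge s]\in[1,\kappa^2].$$

**Theorem 1.** On a $T$-flat population, every moderator $K$ satisfies the following.

1. With unit reach, $\mathrm{DM}(K)\le\mu_\theta+\lambda_\theta R(K)+12/T$ for every $\theta$. In particular, $\mathrm{DM}(K)\le R(K)/3+12/T$.
2. In general, $\mathrm{DM}(K)\le\frac32W R(K)+12\kappa^3/T$.

These bounds are linear, so they also hold for randomized moderators. Proposition 1 and Theorem 1 together show that $\Phi$ is the exact distribution-free trade-off.

The proof reduces the geometry of $K$ to one dimension. Fix a line parallel to $e$, and let $\rho(t)$ be the distance from its point at height $t$ to $K$. The nearest benign point may lie off the line. Even so, wherever $\rho$ is differentiable, a user whose ideal post has height $t$ receives
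$$h=\mathbb I[\rho(t-r)=0]\,\big(2r\rho(t)\rho'(t)-\rho(t)^2\big).\tag{3}$$
Mitigation is earned only where $\rho$ rises. Each rise must be followed by a fall, and both use up budget. The best shape is a tent of width $2r$, which is exactly the profile of a stripe. Appendix A proves a discrete version of this argument, along with the two propositions.

## 4 Computational Intractability of Improving on Stripes

On a flat population, no moderator is much better than stripes. We now build populations that have an almost perfect linear moderator but look flat to efficient learners.

An *example* is a pair $(a,\xi)\in\{\pm1\}^n\times\{\pm1\}$ with $a$ uniform. In a *null* example, $\xi$ is an independent uniform sign. In an example with *secret* $\sigma\in\{0,1\}^n$, the label $\xi$ is $\chi_\sigma(a)=\prod_{i:\sigma_i=1}a_i$, flipped independently with probability $\eta$.

**Assumption 1 (subexponential hardness of learning parity with noise).** There are constants $\eta\in(0,1/2)$ and $\beta>1/2$ for which the following holds. No randomized algorithm running in time $2^{n^\beta}$ can, for all large $n$, distinguish null examples from examples with a uniformly random secret, with error at most $1/4$ in each case.

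The best known algorithms take time $2^{O(n/\log n)}$ [5].

**Definition 3.** A *bounded learner* is one of the following.

- A *polynomial-time learner* draws independent users and runs in time polynomial in $d$ and their bit length. From its output, membership in $K$ can be decided in polynomial time, and best responses can be computed to any fixed accuracy in polynomial time.
- A *statistical query learner* adaptively asks for the means of $Q$ functions from users to $[-1,1]$. Each answer may have adversarial error up to $\tau$, and $Q/\tau^2\le d^{(\log d)^{0.9}}$. Its computation and its output moderator are unrestricted.

The learner may know $\theta$ and the distribution of $r$. **Statements about bounded learners use Assumption 1 in the first case and are unconditional in the second.**

### 4.1 Hardness for arbitrary moderators

**Theorem 2.** Fix $\theta\in(0,1]$, $\varepsilon\in(0,1)$ and a bounded learner. For infinitely many $d$ there is an $\varepsilon$-spread population of unit reach in $\mathbb R^d$, with coordinates of size $O(1/\varepsilon)$, such that:

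1. some linear moderator has $R\le\theta$ and $\mathrm{DM}\ge\theta-\varepsilon$;
2. the learner has $\mathrm{DM}\le\mu_\theta+\lambda_\theta R+\varepsilon$.

In particular, if the learner respects the budget, it has $\mathrm{DM}\le\Phi(\theta)+\varepsilon$.

Say that a learner has *ratio* $\alpha$ if, on every population, it respects the budget and mitigates at least $\alpha$ times as much as any feasible linear moderator. By Proposition 1 and Theorem 2, for unit reach the supremum of the ratios of bounded learners is
$$\frac{\Phi(\theta)}{\theta},\qquad\text{which equals }\frac13\text{ for all }\theta\le\frac23 .$$

The theorem also prices budget violations. For $\theta\le2/3$, a learner that matches the hidden linear moderator needs $R\ge3\theta-6\varepsilon$. For $\theta\le2/9$, stripes of density $3\theta$ suffice. Since the hard populations are spread, Proposition 2 shows that the threshold is the same on spread populations when the budget must hold with high probability.

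In the construction, a fraction close to $\theta$ of the users sit on a hidden hyperplane, and nearly all others sit one reach below it. The coordinates $y$ contain an encryption of the height of the hyperplane over $y$. We expand the ciphertext into monomials so that decryption becomes linear. A learner without the key cannot tell this population from a flat one.

### 4.2 Hardness for convex and linear moderators

Call $K$ *$J$-simple* if it meets every line parallel to $e$ in at most $J$ intervals. Convex moderators are $1$-simple. A moderator formed by Boolean operations on $J$ convex sets is $(J+1)$-simple.

**Theorem 3.** Fix $\theta\in(0,1]$, $\varepsilon>0$, an integer $C\ge1$, and a bounded learner whose outputs are $d^C$-simple. For infinitely many $d$ there is a population of unit reach in $\mathbb R^d$, with coordinates of $\operatorname{polylog}d$ bits, such that:

1. some linear moderator has $R\le\theta$ and $\mathrm{DM}\ge\theta-\varepsilon$;
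2. the learner has $\mathrm{DM}\le d^{-C}$, however many users it restricts.

The offline problem of [1] gives $M$ users and a cap on the number restricted. It asks for the linear moderator of largest total mitigation.

**Corollary 1.** Under Assumption 1, for every $\varepsilon>0$, no polynomial-time algorithm finds a linear moderator within a factor $M^{1-\varepsilon}$ of the offline optimum. This holds for unit reach, and even if the algorithm may ignore the cap.

An algorithm that may ignore the cap achieves the factor $M$ trivially, by placing a boundary perpendicular to $e$ through any user. So the exponent in Corollary 1 cannot be improved. Neither the heuristic of [1] nor any polynomial-time replacement has a substantially better worst-case guarantee. The proofs for this section are in Appendix B.

## 5 Heterogeneous Manipulation Costs

When reaches differ, the best possible outcome is to spend the budget on the users who would move furthest. Define
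$$V=\int_0^\infty\min\{\theta,\Pr[r^2\ge u]\}\,du .$$
This is the contribution to $\mathbb E[r^2]$ of the fraction $\theta$ of users with the largest reach. By Eq. (2), every feasible moderator has $\mathrm{DM}\le V$.

Call a distribution *dyadic* if it has finite support and its values and probabilities are dyadic rationals. Such distributions can be sampled exactly. We take $\kappa$ to be a fixed dyadic rational.

**Theorem 4.** Let $\theta\le2/3$.

1. For every reach distribution there is a random moderator, depending only on that distribution and $\theta$, with $R=\theta$ and $\mathrm{DM}\ge\theta W/36$ on every population with that reach distribution.
2. Fix a dyadic reach distribution, $\varepsilon>0$ and a bounded learner. For infinitely many $d$ there is a population with that reach distribution on which a feasible linear moderator has $\mathrm{DM}\ge V-\varepsilon$, while the learner has $\mathrm{DM}\le\frac32WR+\varepsilon$.
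3. Let $\Lambda(u)=u$ for $u\le1$ and $\Lambda(u)=1+\ln u$ for $u\ge1$. Over populations with $r\in[1,\kappa]$, the supremum of the ratios of bounded learners lies between
$$\frac1{36}\cdot\frac{\theta}{\Lambda(\theta\kappa^2)}\qquad\text{and}\qquad\frac32\cdot\frac{\theta}{\Lambda(\theta\kappa^2)} .$$

Stripes of a single width have a new weakness here. A user with long reach may overshoot her ideal post to clear a narrow stripe, which increases distortion. We draw the width from a heavy-tailed distribution, chosen so that the expected gains outweigh the losses at every reach. The proof is in Appendix C.

## 6 Conclusion

In the worst case, efficient learning adds nothing to a moderator that ignores content. For equal costs this holds with the exact constant, at every budget. A better guarantee must rely on assumptions about the population.

The striped moderator serves to show that our lower bound is tight, and we do not propose it as a policy. Its success depends on the objective not counting the movement of users whose original content is filtered. We leave open the exact constant for unequal costs, and the best ratio under a hard budget on populations that are not spread.

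## References

[1] S. Ahmadi, A. Blum, H. Xu, F. Yao. Strategic filtering for content moderation: Free speech or free of distortion? arXiv:2507.20061, 2025.

[2] R. Alonso, N. Matouschek. Optimal delegation. *Review of Economic Studies*, 2008.

[3] B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS, 2008.

[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[5] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.

[6] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[7] M. Braverman, S. Garg. The role of randomness and noise in strategic classification. FORC, 2020.

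[8] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016. arXiv:1505.05800.

[9] Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.

[10] H. Gilbert, M. Robshaw, Y. Seurin. How to encrypt with the LPN problem. ICALP, 2008.

[11] V. Guruswami, P. Raghavendra. A 3-query PCP over integers. STOC, 2007.

[12] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS, 2016.

[13] J. Håstad. Some optimal inapproximability results. *JACM*, 2001.

[14] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *JACM*, 1985.

[15] M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.

[16] N. Melumad, T. Shibano. Communication in settings with no transfers. *RAND Journal of Economics*, 1991.

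[17] R. Sundaram, A. Vullikanti, H. Xu, F. Yao. PAC-learning for strategic classification. *JMLR*, 2023.

[18] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023. arXiv:2207.14030.

# Appendix

We write $s_+=\max\{s,0\}$, and $|A|$ for the Lebesgue measure of $A\subseteq\mathbb R$.

## A Omitted Proofs in Section 3

### A.1 Proof of Proposition 1

Since $\Phi$ is constant on $[\theta_*,1]$, we may assume $\theta\le\theta_*$. The benign bands have width $w=2/\theta-2$. The position $s=(t+1-\varphi)\bmod(2/\theta)$ of the ideal post is uniform. The user is restricted when $s\in(0,2)$, which has probability $\theta$. Otherwise $h=0$.

If $s\in(1,2)$, then $x$ lies in the same stripe and $h=0$. If $s\in(0,1)$, then $x$ is benign exactly when $1-s\le w$. In that case the user stops at the lower edge of the stripe, and $h=1-(1-s)^2$. Hence
$$\mathbb E[h]=\frac\theta2\int_0^{\min\{w,1\}}(1-v^2)\,dv=\Phi(\theta).\qquad\blacksquare$$

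### A.2 Proof of Proposition 2

Choose $0<\theta'<\min\{\theta,\theta_*\}$ with $\Phi(\theta')\ge\Phi(\theta)-\varepsilon/2$. Cut the height axis into blocks of length $\ell=\lceil\delta^{-1/3}\rceil$, with a uniform offset. In each block use stripes of density $\theta'$ with an independent shift. Declare the block endpoints benign, so that $K$ is closed.

For a user at height $t$, both $h$ and the restriction indicator depend only on the part of $K$ at heights in $[t,t+2]$. Define her *surrogate* values by extending the stripes of her own block to the whole axis. They differ from the true values only if $[t,t+2]$ contains a block endpoint. This has probability at most $2/\ell$, and the differences are bounded by Eq. (2).

Condition on the offset. By Proposition 1, the population averages of the two surrogates have means $\Phi(\theta')$ and $\theta'$. Each average is a sum of independent block contributions. Almost surely, a contribution lies between $0$ and the mass of its block, which is at most $\ell\delta$. The masses sum to one, so each variance is at most $\ell\delta$. Thus
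$$\mathbb E|\mathrm{DM}(K)-\Phi(\theta')|+\mathbb E|R(K)-\theta'|=O\big(1/\ell+\sqrt{\ell\delta}\big)=O(\delta^{1/3}).$$
For small enough $\delta$, Markov's inequality gives the claim. $\blacksquare$

### A.3 A lemma on Lipschitz functions

**Lemma 1.** Let $u:\mathbb R\to[0,\infty)$ be $1$-Lipschitz, and suppose $G=\{u>0\}\subseteq(0,T)$. Define, almost everywhere,
$$g_r(t)=\mathbb I[u(t-r)=0]\,\big(2r\,u(t)u'(t)-u(t)^2\big)_+ .$$
Then for every $\theta$ and every reach distribution,
$$\int g_1\le\mu_\theta(T+1)+\lambda_\theta|G|,\qquad\qquad \mathbb E_r\int g_r\le\frac32W|G| .$$

*Proof.* Fix $r$ and $\mu\ge0$. The function $g_r$ vanishes outside $A=\{t\in G:u(t-r)=0\}$, and $u\le r$ on $A$. For $s\ge0$ let
$$f(s)=\big(r^2-(r-s)_+^2-\mu\big)_+ .$$
This function is continuous and nondecreasing, and it equals $(2rs-s^2-\mu)_+$ on $[0,r]$. Since $u'\le1$, almost everywhere on $A$ we have
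$$g_r\le(2ru-u^2)(u')_+\le\mu+f(u)(u')_+ .$$

Let $I=(\alpha,\alpha+\ell)$ be a component of $G$. We bound the integral of $f(u)(u')_+$ over $A\cap I$ in two ways.

First, $A\cap I\subseteq(\alpha,\alpha+r]$ and $u(t)\le t-\alpha$ on $I$. So the integral is at most $\int_0^rf$.

Second, $u$ vanishes at both ends of $I$, so $\int_If(u)u'=0$. Therefore
$$\int_If(u)(u')_+=\frac12\int_If(u)|u'|\le\frac12\int_0^\ell f(\min\{s,\ell-s\})\,ds=\int_0^{\ell/2}f .$$

Combining the two bounds,
$$\int_Ig_r\le\mu|A\cap I|+\int_0^{\min\{r,\ell/2\}}f .\tag{4}$$

*First inequality.* Take $r=1$ and $\mu=\mu_\theta=1-b^2$. On $[0,1]$ we have $f(s)=(b^2-(1-s)^2)_+$, so $\int_0^1f=2b^3/3$. Since $f$ is nondecreasing, the last term of Eq. (4) is at most $\frac\ell2\cdot\frac{2b^3}3$. Also $A-1\subseteq(-1,T)\setminus G$, so $|A|\le T+1-|G|$. Summing over components gives
$$\int g_1\le\mu_\theta(T+1-|G|)+\frac{b^3}3|G|=\mu_\theta(T+1)+\lambda_\theta|G| .$$

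*Second inequality.* Take $\mu=0$ and put $a=\ell/2$. The right side of Eq. (4) is then
$$\psi(r)=\begin{cases}2r^3/3,&r\le a,\\ ra^2-a^3/3,&r\ge a.\end{cases}$$
Using $\Pr[r\ge s]\le W/s^2$,
$$\mathbb E\,\psi(r)=\int_0^\infty\psi'(s)\Pr[r\ge s]\,ds\le W\Big(\int_0^a2\,ds+\int_a^\infty\frac{a^2}{s^2}\,ds\Big)=\frac32W\ell .$$
Summing over components finishes the proof. $\blacksquare$

### A.4 Proof of Theorem 1

Both bounds are linear, so it suffices to prove them conditionally on $y$. Put $\Delta=1/T$, and define
$$\rho(t)=\operatorname{dist}((y,t),K),\qquad u(t)=\min\{(\rho(t)-\Delta)_+,\ t_+,\ (T-t)_+\}.$$
Then $u$ satisfies the hypotheses of Lemma 1. Neither $u$ nor $G=\{u>0\}$ depends on $(r,m)$.

Now condition on $(r,m)$ too. The ideal post has height $t_N=N\Delta+\kappa m+r$. Assign to $N$ the *cell* $I_N=[t_N-\Delta,t_N]$. The cells tile an interval $[o,o+T]$ with $0\le o\le2\kappa$, and each has probability $\Delta/T$.

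**Restricted users.** If $I_N$ meets $G$, then $\rho>\Delta$ at some point of $I_N$. Hence $\rho(t_N)>0$, and the user is restricted. The cells cover $G\setminus(0,2\kappa)$, so
$$\Pr[z'\notin K\mid y,r,m]\ge\frac{|G|-2\kappa}{T}.\tag{5}$$

**Mitigation in one cell.** Suppose $I_N\subseteq[\kappa,T-\kappa]$. We claim that
$$\Delta h\le\int_{I_N}g_r+3\kappa\Delta^2 .\tag{6}$$
This is trivial if $x\notin K$, so assume $x\in K$, that is, $\rho(t_N-r)=0$. Then for every $t\in I_N$:

- $\rho(t-r)\le\Delta$, so $u(t-r)=0$;
- $\rho(t)\le r\le\kappa$, so $u(t)=(\rho(t)-\Delta)_+\le\rho(t_N)$.

For any nearest point $z^*$,
$$\rho(t_N-\Delta)^2\le\|z'-\Delta e-z^*\|^2=\rho(t_N)^2-2\Delta\langle e,z'-z^*\rangle+\Delta^2 .$$
Substituting into Eq. (1) gives
$$\Delta h\le r\big(\rho(t_N)^2-\rho(t_N-\Delta)^2\big)+r\Delta^2-\Delta\rho(t_N)^2 .$$
The map $s\mapsto s^2-(s-\Delta)_+^2$ is $2\Delta$-Lipschitz on $[0,\infty)$, and $\rho$ is $1$-Lipschitz. Hence
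$$\rho(t_N)^2-\rho(t_N-\Delta)^2\le u(t_N)^2-u(t_N-\Delta)^2+2\Delta^2=\int_{I_N}2uu'+2\Delta^2 .$$
The second bullet gives $\Delta\rho(t_N)^2\ge\int_{I_N}u^2$. Therefore
$$\Delta h\le\int_{I_N}(2ruu'-u^2)+3r\Delta^2 ,$$
and the first bullet gives Eq. (6).

**Summing over cells.** The cells not contained in $[\kappa,T-\kappa]$ lie in $[0,\kappa+\Delta]\cup[T-\kappa-\Delta,T+2\kappa]$. Their total length is at most $6\kappa$, and $h\le\kappa^2$ on each. Thus
$$\mathbb E[h\mid y,r,m]\le\frac1T\int g_r+\frac{9\kappa^3}{T}.$$

Average over $(r,m)$, apply Lemma 1, and use $|G|/T\le R+2\kappa/T$ from Eq. (5). With unit reach this gives
$$\mathrm{DM}\le\mu_\theta+\lambda_\theta R+\frac{\mu_\theta+2\lambda_\theta+9}{T}.$$
In general it gives
$$\mathrm{DM}\le\frac32WR+\frac{3W\kappa+9\kappa^3}{T}.$$
Since $\mu_\theta\le1$, $\lambda_\theta\le1/3$ and $W\le\kappa^2$, both claims follow. $\blacksquare$

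## B Omitted Proofs in Section 4

Let $\eta$ be the noise rate of Assumption 1. For statistical query learners take $\eta=1/4$. Below, $T$ is either a constant power of two or $2^{\lfloor n^{2/3}\rfloor}$.

### B.1 Hiding a linear moderator

**Lemma 2.** Fix a dyadic distribution of $(r,m)$. For all large $n$ there is a dimension $d$ with $\log d=\Theta(\sqrt n\log^{5/2}n)$ and a randomized $\operatorname{poly}(d)$-time procedure that turns $k=o(n)$ examples into one user. The user has the given reach distribution and content $x\in\{\pm T\}^{d-1}\times[0,T+\kappa]$. Moreover:

1. Null examples produce a $T$-flat population $\mathcal U_{\mathrm{null}}$.
2. Examples with any secret $\sigma$ produce a $(1/T)$-spread population $\mathcal U_\sigma$. On it, some halfspace $H_\sigma$ has
$$R(H_\sigma)\le\mathbb E[m]+\frac1n,\qquad \mathrm{DM}(H_\sigma)\ge\Big(1-\frac2n\Big)\mathbb E[r^2m].$$

*Proof.* **Parameters.** Let $B=2\log_2T\le2n^{2/3}$. Choose an odd $q=\Theta(\log n)$ so that the majority of $q$ copies of a sign, each flipped independently with probability $\eta$, is wrong with probability at most $n^{-3}$. Put
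$$k=Bq,\qquad D=\lceil\sqrt{6n\ln n}\,\rceil,\qquad D'=q(D+1).$$

**The procedure.**

1. Draw $(r,m)$. Independently draw uniform signs $c_0,\dots,c_{B-1}$, and set $N=\sum_j2^j(1-c_j)/2$.
2. Take examples $(a_{ji},\xi_{ji})$ for $0\le j<B$ and $1\le i\le q$, and set $\omega_{ji}=c_j\xi_{ji}$. The *ciphertext* $\Gamma$ is the list of all $a_{ji}$ and $\omega_{ji}$.
3. List the values of all monomials of degree at most $D'$ in the entries of $\Gamma$. Repeat each value $n^{4D'}$ times and multiply by $T$. Call the resulting vector $y$.
4. Output $x=(y,N/T+\kappa m)$ and $r$.

For large $n$, the ciphertext has fewer than $n^2$ entries. So $n^{4D'}\le d\le n^{6D'}+1$, which gives the stated size of $d$.

For either source of examples, $N$ is uniform on $\{0,\dots,T^2-1\}$ and independent of $m$. The population is therefore $(1/T)$-spread. For null examples, $\Gamma$ is uniform and independent of $(N,r,m)$. This proves item 1.

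**Decryption by a polynomial.** Write $\|P\|_1$ for the sum of the absolute values of the coefficients of a polynomial $P$. This norm is submultiplicative.

Fix $\sigma$, and let $|\sigma|$ be its number of ones. Then $\chi_\sigma(a)=(-1)^{(|\sigma|-\langle\sigma,a\rangle)/2}$. Interpolate this function of $\langle\sigma,a\rangle$ at the integers in $[-D,D]$ that have the parity of $|\sigma|$. There are at most $D+1$ of them. We obtain a polynomial $p_\sigma(a)$ of degree at most $D$ with
$$p_\sigma(a)=\chi_\sigma(a)\quad\text{whenever }|\langle\sigma,a\rangle|\le D .$$
Each Lagrange basis polynomial is a product of at most $D$ factors $(\langle\sigma,a\rangle-s')/(s-s')$. Each factor has norm at most $(n+D)/2\le n$. Hence $\|p_\sigma\|_1\le(D+1)n^D$.

Let $\mathrm{Maj}$ be the multilinear polynomial computing the majority of $q$ signs, and define
$$P_\sigma(\Gamma)=\sum_{j=0}^{B-1}\frac{2^j}{T^2}\cdot\frac{1-\mathrm{Maj}\big(\omega_{j1}p_\sigma(a_{j1}),\dots,\omega_{jq}p_\sigma(a_{jq})\big)}2 .$$
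Its degree is at most $D'$. The polynomial $(1-\mathrm{Maj})/2$ has at most $2^q$ coefficients, each at most $1$ in absolute value. The weights $2^j/T^2$ sum to less than $1$. So for large $n$,
$$\|P_\sigma\|_1\le2^q\big((D+1)n^D\big)^q\le n^{D'} .$$
Divide each coefficient of $P_\sigma$ equally among the $n^{4D'}$ copies of its monomial. This gives a vector $v$ with
$$\langle v,y\rangle=T\,P_\sigma(\Gamma),\qquad \|v\|\le n^{D'}/n^{2D'}\le1/n .$$

Under the secret $\sigma$, the signs $\omega_{ji}\chi_\sigma(a_{ji})$ are copies of $c_j$, each flipped independently with probability $\eta$. Call a user *good* if all $B$ majorities of these signs are correct and $|\langle\sigma,a_{ji}\rangle|\le D$ for all $j,i$. By Hoeffding's inequality and a union bound, a user fails to be good with probability at most $Bn^{-3}+2kn^{-3}\le1/n$. Being good is independent of $(r,m)$. For a good user, $\langle v,y\rangle=N/T$.

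**The hidden moderator.** Let
$$H_\sigma=\{(y,t):t\le\langle v,y\rangle+\kappa\}.$$
A good user with $m=0$ has ideal height $N/T+r\le N/T+\kappa$, so she is not restricted. This gives the bound on $R$.

A good user with $m=1$ lies on the boundary. The outward unit normal is $w=(-v,1)/\sqrt{1+\|v\|^2}$, and $z'-z^*=r\langle w,e\rangle w$. By Eq. (1),
$$h=r^2\langle w,e\rangle^2=\frac{r^2}{1+\|v\|^2}.$$
Every other user has $h\ge0$, because $H_\sigma$ is convex. Hence
$$\mathrm{DM}(H_\sigma)\ge\frac{1-1/n}{1+1/n^2}\,\mathbb E[r^2m]\ge\Big(1-\frac2n\Big)\mathbb E[r^2m].\qquad\blacksquare$$

### B.2 Transferring bounds from the flat population

**Lemma 3.** Fix a bounded learner and the populations of Lemma 2. Let $S(K;x,r)$ be a score bounded in absolute value by a constant, and let $s_0$ be a constant. Let $\gamma$ be either a positive constant or $d^{-C}$ for a fixed integer $C$. For a polynomial-time learner, assume that $S$ can be computed to accuracy $\gamma/8$ in time $\operatorname{poly}(d)$.

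Suppose that for all large $n$, every possible output $K$ has mean score at most $s_0+\gamma/4$ on $\mathcal U_{\mathrm{null}}$. Then for infinitely many $n$ there is a secret $\sigma$ such that the learner, trained and evaluated on $\mathcal U_\sigma$, has expected score at most $s_0+\gamma$.

*Proof.* **Polynomial-time learners.** Suppose not. Then for all large $n$ and every $\sigma$, the expected score exceeds $s_0+\gamma$.

Given a source of examples, convert them into users by Lemma 2. Run the learner, and compute the score of its output on one fresh user. With null examples, the computed score has mean at most $s_0+3\gamma/8$. With any secret, it has mean at least $s_0+7\gamma/8$.

Repeat this experiment $O(\gamma^{-2})$ times with fresh examples. By Chebyshev's inequality, thresholding the average distinguishes the two cases with error at most $1/4$. The total time is $\operatorname{poly}(d)=2^{O(\sqrt n\log^{5/2}n)}$. This contradicts Assumption 1.

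**Statistical query learners.** A user is a function of $k$ examples and independent coins. The likelihood ratio of $k$ examples under the secret $\sigma$, relative to the null, is
$$L_\sigma=\prod_{i=1}^k\big(1+(1-2\eta)\,\xi_i\chi_\sigma(a_i)\big).$$
Distinct parities are orthogonal. Thus $\mathbb E_{\mathrm{null}}[L_\sigma L_{\sigma'}]=1$ for $\sigma\ne\sigma'$, while $\mathbb E_{\mathrm{null}}[L_\sigma^2]\le2^k$. The functions $L_\sigma-1$ are therefore orthogonal, with squared norms at most $2^k$. Bessel's inequality gives, for every bounded function $\psi$ of a user,
$$\sum_\sigma\big(\mathbb E_\sigma\psi-\mathbb E_{\mathrm{null}}\psi\big)^2\le2^k\|\psi\|_\infty^2 .\tag{7}$$

Let the oracle for $\mathcal U_\sigma$ return the null mean whenever that is a valid answer, and the true mean otherwise. Fix the learner's coins. Let $K_0$ be its output when every query is answered with the null mean.

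By Eq. (7), at most $2^kQ/\tau^2$ secrets make one of these answers invalid. Also by Eq. (7), at most $O(2^k/\gamma^2)$ secrets change the mean score of $K_0$ by more than $\gamma/4$. The quantities $2^k$, $Q/\tau^2$ and $1/\gamma$ are all $2^{o(n)}$. So the exceptional secrets form a fraction $2^{-n+o(n)}=o(\gamma)$ of all secrets.

For every other secret, the learner outputs $K_0$ and has mean score at most $s_0+\gamma/2$. Averaged over secrets and coins, the expected score is at most $s_0+\gamma/2+o(\gamma)$. For large $n$, some secret therefore satisfies the claim. $\blacksquare$

### B.3 Proof of Theorem 2

Take $r=1$ and a dyadic mark distribution with $\theta-\varepsilon/2\le\mathbb E[m]<\theta$. Let $T$ be the least power of two with $T\ge48/\varepsilon$. By Lemma 2, for large $n$ every $\mathcal U_\sigma$ is $\varepsilon$-spread, has coordinates of size $O(1/\varepsilon)$, and satisfies item 1.

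Use the score $S=h-\lambda_\theta\mathbb I[z'\notin K]$. By Theorem 1, every moderator has mean score at most $\mu_\theta+\varepsilon/4$ on $\mathcal U_{\mathrm{null}}$. Lemma 3 with $s_0=\mu_\theta$ and $\gamma=\varepsilon$ gives item 2. $\blacksquare$

### B.4 Proof of Theorem 3

Choose the marks as in B.3, and take $T=2^{\lfloor n^{2/3}\rfloor}=d^{\omega(1)}$. Coordinates have $O(\log T)=\operatorname{polylog}d$ bits. Item 1 follows from Lemma 2.

Use the score $S=\mathbb I[x\in K,\ z'\notin K]$. It is computed exactly by two membership tests, and $h\le S$ by Eq. (2).

Let $K$ be $J$-simple, and fix $y$. If $S=1$, the user's height lies in $(s-1,s]$, where $s$ is the upper endpoint of one of the at most $J$ benign intervals over $y$. Under $\mathcal U_{\mathrm{null}}$, each such event has conditional probability at most $1/T$. Hence
$$\Pr_{\mathrm{null}}[x\in K,\ z'\notin K]\le J/T.\tag{8}$$
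For $J=d^C$ and large $n$, this is at most $d^{-C}/4$. Lemma 3 with $s_0=0$ and $\gamma=d^{-C}$ gives item 2. $\blacksquare$

### B.5 Proof of Corollary 1

We use the following consequence of the Vapnik–Chervonenkis relative deviation inequality [6, Theorem 5.1]. For a class of sets of VC dimension $O(d)$, with probability at least $0.99$ over $M$ independent samples, every set $A$ in the class contains at most $2M\Pr[A]+O(d\log M)$ samples.

Apply Lemma 2 with $r=1$, $\mathbb E[m]=1/4$ and $T=2^{\lfloor n^{2/3}\rfloor}$. Generate $M=d^{\lceil2/\varepsilon\rceil}$ users, and set the cap to $\lfloor M/2\rfloor$.

Under any secret, Hoeffding's inequality shows that with probability $1-o(1)$, the halfspace $H_\sigma$ respects the cap and has total mitigation at least $M/8$. An $M^{1-\varepsilon}$-approximation then returns a halfspace of total mitigation at least $M^\varepsilon/8\ge d^2/8$.

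Under the null, consider the sets $\{x:x\in H,\ x+e\notin H\}$ as $H$ ranges over halfspaces. Each is an intersection of two halfspaces, so the class has VC dimension $O(d)$. By Eq. (8), each has probability at most $1/T$. By Eq. (2), with probability at least $0.99$ every halfspace has total mitigation at most $2M/T+O(d\log M)=O(d\log d)$.

Evaluating the returned halfspace thus distinguishes the two cases in time $\operatorname{poly}(d)$. This contradicts Assumption 1. $\blacksquare$

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 4

**Item 1.** Choose $s\in[1,\kappa]$ with $s^2\Pr[r\ge s]=W$. Draw a scale $g\ge s$ with density $\frac12s^{1/2}g^{-3/2}$. Independently draw the striped moderator of density $\theta$, and dilate it by $g$.

Given $g$, the law of this moderator is invariant under translations. So every user is restricted with probability $\theta$, and we may place the user at height $0$.

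Let $\rho(t)$ be the distance from height $t$ to the benign region, and define
$$F(r)=\mathbb E\big[\mathbb I[\rho(0)=0]\,\rho(r)^2\big].$$
For fixed $r$, almost surely $r$ is not the midpoint of a stripe. Then $(\rho^2)'(r)=2\langle e,z'-z^*\rangle$, and Eq. (1) becomes
$$h=\mathbb I[\rho(0)=0]\big(r(\rho^2)'(r)-\rho(r)^2\big).$$
When $\rho(0)=0$, the function $\rho^2$ is $2(r+1)$-Lipschitz on $[0,r+1]$. Dominated convergence therefore gives
$$\mathbb E[h]=rF'(r)-F(r).\tag{9}$$

Let $F_1\ge0$ be the corresponding function for the fixed scale $g=1$. Then $F(r)=\mathbb E_g[g^2F_1(r/g)]$. Substituting $u=r/g$,
$$F(r)=\frac12s^{1/2}r^{3/2}\int_0^{r/s}u^{-5/2}F_1(u)\,du .$$
So $F(r)/r^{3/2}$ is nondecreasing, which means $rF'(r)\ge\frac32F(r)$. By Eq. (9), $\mathbb E[h]\ge F(r)/2\ge0$ for every reach.

Since $\theta\le2/3$, the benign bands at scale $1$ have width at least $1$. For $u\le1$, the contributions to $F_1(u)$ thus come exactly from shifts that put height $u$ at depth $v\in(0,u]$ in a stripe. Hence
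$$F_1(u)=\frac\theta2\int_0^uv^2\,dv=\frac{\theta u^3}6 .$$
For $r\ge s$ it follows that
$$F(r)\ge\frac{s^2}2\cdot\frac\theta6\int_0^1u^{1/2}\,du=\frac{\theta s^2}{18}.$$
Averaging over users gives $\mathrm{DM}\ge\frac{\theta s^2}{36}\Pr[r\ge s]=\theta W/36$.

**Item 2.** Mark the users of largest reach, splitting an atom if necessary. We can do this so that the law of $(r,m)$ is dyadic, $\mathbb E[m]<\theta$, and $\mathbb E[r^2m]\ge V-\varepsilon/2$. Let $T\ge48\kappa^3/\varepsilon$ be a constant power of two. For large $n$, Lemma 2 provides the required linear moderator.

Use the score $S=h-\frac32W\,\mathbb I[z'\notin K]$. By Theorem 1, every moderator has mean score at most $\varepsilon/4$ on $\mathcal U_{\mathrm{null}}$. Apply Lemma 3 with $s_0=0$ and $\gamma=\varepsilon$.

**Item 3.** Since $r\le\kappa$ and $W\ge1$,
$$V\le\int_0^{\kappa^2}\min\{\theta,W/u\}\,du=W\Lambda(\theta\kappa^2/W)\le W\Lambda(\theta\kappa^2).$$
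With item 1, this gives the lower bound on the ratio.

For the upper bound, consider the distribution with $\Pr[r\ge s]=s^{-2}$ for $1\le s\le\kappa$. Here $r^2$ has the truncated equal-revenue distribution familiar from pricing. It has $W=1$ and $V=\Lambda(\theta\kappa^2)$. Approximate it by a dyadic distribution on $[1,\kappa]$ that it stochastically dominates. This keeps $W=1$, and a fine enough approximation has $V\ge\Lambda(\theta\kappa^2)-\varepsilon$. By item 2, a bounded learner that respects the budget has ratio at most
$$\frac{\frac32\theta+\varepsilon}{\Lambda(\theta\kappa^2)-2\varepsilon}.$$
Letting $\varepsilon\to0$ completes the proof. $\blacksquare$

### C.2 Finite precision

The striped moderators use a real shift and, in C.1, a real scale. Both can be drawn from finite sets of rationals at an arbitrarily small loss.

Over one period of the shift, $h$ and the restriction indicator have total variation bounded in terms of $\kappa$ alone. So a fine grid of shifts approximates their means uniformly over users. The mean of $h$ over the shift is continuous in $(r,g)$ and bounded by $3\kappa^2$ in absolute value. So the scale can be truncated and rounded, again uniformly over users.

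Using a rational density slightly below the stated one keeps $R\le\theta$. The resulting moderators are outputs of bounded learners, and their ratios approach those claimed in Sections 4 and 5.
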